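# Dimension-Free Exact Penalties for a Cheeger Type Constant on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karkhaneei and Mahdavi-Amiri modeled a Cheeger type constant of a graph as the minimum of total variation over the nonnegative part of a Stiefel manifold. They proposed to remove the sign constraints by the penalty $\|U^-\|_\beta^\beta$. In general, this penalty has weak sharp minima only for $\beta\le 1/2$, and the resulting penalty parameter grows with the graph. We ask for which exponents and parameters the penalty is actually exact. For every undirected graph of maximum degree $\Delta$, every number of clusters and every $\beta\le 1$, we prove exactness for all parameters larger than $6\Delta$. The range of exponents is optimal, and the parameter is optimal up to an absolute factor. For connected graphs and at least two clusters, the optimal clusterings are weak sharp minima of the penalized problem. For directed graphs with $n$ vertices, the worst-case parameter has exact order $\Delta n^{\beta/2}$. As an application, we characterize the connected undirected graphs for which a smooth penalty is exact.

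## 1 Introduction

Many clustering problems can be written as optimization problems over nonnegative matrices with orthonormal columns. To use the algorithms of Riemannian optimization [1], one would like to keep the orthogonality constraints and move the sign constraints into the objective function. The usual justification is that the feasible set is the set of weak sharp minima of the penalty. For this notion, see Burke and Ferris [2] in linear spaces and Li et al. [3] for convex problems on Riemannian manifolds.

Karkhaneei and Mahdavi-Amiri [4] treated the nonconvex Riemannian case. Their application concerns the constant
$$\gamma_k(G):=\min\sum_{i=1}^k\frac{|\partial A_i|}{\sqrt{|A_i|}},$$
where $A_1,\dots,A_k$ are disjoint nonempty sets of vertices of a graph $G$ with $n$ vertices. This constant is the minimum of the total variation over the nonnegative part $St_+(n,k)$ of the Stiefel manifold. They asked whether $St_+(n,k)$ is the set of weak sharp minima of $f_\beta(U):=\|U^-\|_\beta^\beta$. They showed that their dual necessary condition holds for $\beta<1$ and fails for $\beta>1$.

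Error bounds for $St_+(n,k)$ have since been studied in detail. Jiang et al. [5] obtained a bound with exponent $1/2$ for a model which penalizes orthogonality. For larger exponents, they recover a solution by postprocessing, with a parameter depending on the gap between optimal and nonoptimal sign patterns. Qian et al. [6] proved a Lipschitz error bound near feasible matrices without zero rows. They deduced exactness of $f_1$ for smooth objectives whose global minimizers have no zero rows. Chen et al. [7] proved global bounds with exponent $1/2$ and showed that this exponent is optimal for $1<k<n$; see [8] for a recent account. For these dimensions, the question of [4] therefore has a positive answer precisely when $\beta\le1/2$.

These results leave the Cheeger type problem in an unsatisfactory state. Its objective is nonsmooth, and its solutions can have zero rows. The error bounds justify only non-Lipschitz penalties, with a parameter proportional to the Lipschitz constant of the total variation, which grows with $n$ and $k$.

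Here, we ask for the true exactness threshold of $f_\beta$ in this problem. We show that its worst-case value, over all $k$ and all weighted graphs with at most $n\ge3$ vertices and maximum degree $\Delta$, is as follows.

| | $0<\beta\le1$ | $\beta>1$ |
|---|---|---|
| undirected graphs | between $(2-\sqrt2)\Delta$ and $6\Delta$ | $\infty$ |
| directed graphs | $\Theta(\Delta n^{\beta/2})$ | $\infty$ |

In particular, for undirected graphs the plain $\ell_1$ penalty is exact with a parameter independent of $n$ and $k$, although it need not have weak sharp minima. No assumption on zero rows or optimality gaps is needed. The proof rounds every point of the Stiefel manifold to exactly $k$ clusters whose cost does not exceed the penalized value. To our knowledge, these results are new. Other continuous formulations of balanced cuts by total variation appear in [9,10], and directed total variation on the Stiefel manifold is used in [11].

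We use several known ideas. Rounding by level sets is classical; see Rothaus [12]. Our cancellation of overlapping vectors is a functional form of the uncrossing of cuts in multiway partitioning [13,14], and related differences of functions occur in segregation problems [15]. Measuring overlaps by the norm of the sum of the columns is taken from [5]. The new point is that cancellation costs no variation, while the norm which it destroys is linear in $f_1$, with an absolute constant.

Section 2 contains the preliminaries. In Section 3, we establish a separation lemma for orthonormal vectors. In Section 4, we prove exactness for undirected graphs and weak sharpness of the penalized problem. Section 5 treats directed graphs, and Section 6 gives the application to smooth penalties. We conclude in Section 7.

## 2 Graphs and Stiefel Manifolds

Let $V:=\{1,\dots,n\}$ and $1\le k\le n$. We regard vectors of $\mathbb R^n$ as functions on $V$. We write $1_A$ for the indicator vector of $A$, $e_a:=1_{\{a\}}$ and $u^\pm:=\max\{\pm u,0\}$. The Euclidean and Frobenius norms are denoted by $\|\cdot\|$, and distances refer to these norms.

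The Stiefel manifold $St(n,k)$ consists of the matrices $U=(u_1,\dots,u_k)\in\mathbb R^{n\times k}$ with $U^TU=I_k$. Its tangent space at $P$ is $\{X:X^TP+P^TX=0\}$. The columns of a matrix in $St_+(n,k)$ have disjoint supports. Put
$$f_\beta(U):=\sum_{i=1}^k\sum_{a\in V}u_i^-(a)^\beta .$$
Since $UU^T$ is an orthogonal projection, every row of $U$ has norm at most $1$. Thus, $f_\beta(U)$ is nonincreasing in $\beta$. For $0<\beta\le1$ and $c>0$, the inequality $\min\{1,s\}\le s^\beta$ and the subadditivity of $s^\beta$ give
$$\sum_{i=1}^k\min\{1,c\|u_i^-\|_1\}\le c^\beta f_\beta(U).\tag{1}$$

A graph $G$ on $V$ is given by weights $w_{ab}\ge0$, for $a\ne b$. It is undirected if $w_{ab}=w_{ba}$ for all $a,b$. Define
$$\Delta:=\max_a\max\Big\{\sum_bw_{ab},\sum_bw_{ba}\Big\},\qquad J(u):=\sum_{a,b}w_{ab}\,(u(a)-u(b))^+,$$
and let $J(U):=\sum_iJ(u_i)$ and $|\partial A|:=J(1_A)$. For an undirected graph with unit weights, $J(u)$ is the function $\|\nabla u\|_1$ of [4].

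The function $J$ is sublinear, $J(u^+)\le J(u)$, and $J(\pm e_a)\le\Delta$. Hence,
$$|J(u)-J(v)|\le\Delta\|u-v\|_1.\tag{2}$$
For $q\ge0$, we have the coarea formula
$$J(q)=\int_0^\infty|\partial\{q>t\}|\,dt.\tag{3}$$
If $G$ is undirected, then the identity $|s-t|=|s^+-t^+|+|s^--t^-|$ gives
$$J(-u)=J(u)=J(u^+)+J(u^-).\tag{4}$$

Let $\phi(A):=|\partial A|/\sqrt{|A|}$ and $\phi(\emptyset):=\infty$. A $j$-subpartition is a list of $j$ disjoint nonempty subsets of $V$, and its cost is the sum of their values of $\phi$. The least cost is denoted by $\gamma_j$, with $\gamma_0:=0$.

For $q\ge0$ with entries $q_1^*\ge\dots\ge q_n^*$ in decreasing order, put
$$L(q):=\int_0^\infty|\{q>t\}|^{1/2}dt=\sum_{l=1}^n\omega_lq_l^*,\qquad\omega_l:=\sqrt l-\sqrt{l-1}.$$

**Proposition 2.1 (level sets).** *Let $q\ge0$ be nonzero, and let $A$ minimize $\phi$ among the sets $\{q>t\}$, $t\ge0$. Then, $J(q)\ge\phi(A)L(q)$ and $L(q)\ge\|q\|$. If $L(q)=\|q\|$, then $q$ is a multiple of $1_A$.*

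*Proof.* The first inequality follows from (3). The second is the triangle inequality for $q=\int_0^\infty1_{\{q>t\}}dt$. Equality in it requires all the nonempty level sets to coincide. ∎

Applying this to each column recovers the identity $\gamma_k=\min_{St_+(n,k)}J$ of [4].

**Definition 2.1 (penalty threshold).** The penalty threshold $\rho_\beta(G,k)$ is the least $\rho\ge0$ such that
$$J(U)+\rho f_\beta(U)\ge\gamma_k\qquad\text{for all }U\in St(n,k),$$
and is $\infty$ if there is no such $\rho$.

For $\rho>\rho_\beta(G,k)$, the penalty is exact: the problems $\min_{St(n,k)}(J+\rho f_\beta)$ and $\min_{St_+(n,k)}J$ have the same value and the same minimizers.

**Definition 2.2 (weak sharp minima).** The set $\Omega$ of minimizers of a function $h$ on $St(n,k)$ is a set of weak sharp minima if, for some $\alpha>0$, we have $h(U)\ge\min h+\alpha\operatorname{dist}(U;\Omega)$ for all $U\in St(n,k)$.

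**Remark 2.1.** We recall why $f_\beta$ lacks this property when $\beta>1/2$ and $1<k<n$; cf. [7]. For small $\varepsilon>0$, take
$$u_1=ce_1+\varepsilon e_3,\qquad u_2=-(\varepsilon^2/c)e_1+c'e_2+\varepsilon e_3,\qquad u_i=e_{i+1}\quad(i\ge3),$$
where $c,c'>0$ make the columns unit vectors. Then, $\operatorname{dist}(U;St_+(n,k))\ge\varepsilon$, while $f_\beta(U)=O(\varepsilon^{2\beta})$. The limiting matrix has a zero row. Such matrices do occur as solutions: for the star with three leaves and $k=3$, the optimal sets are the leaves, and the center is left uncovered.

We also need the price of a missing cluster,
$$\Lambda:=\max_{0\le j<k}\frac{\gamma_k-\gamma_j}{k-j}.$$

**Proposition 2.2 (completion of a subpartition).** *We have $0\le\Lambda\le\min\{2\Delta,\gamma_k\}$. If $A_1,\dots,A_k$ are disjoint, possibly empty, and $\lambda\ge\Lambda$, then*
$$\gamma_k\le\sum_{i=1}^k\min\{\phi(A_i),\lambda\}.\tag{5}$$
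*For $\lambda=2\Delta$, a $k$-subpartition whose cost is at most the right side can be constructed in polynomially many operations.*

*Proof.* Clearly, $0\le\Lambda\le\gamma_k$. We show that a $j$-subpartition with $j<n$ can be turned into a $(j+1)$-subpartition at an additional cost of at most $2\Delta$.

If a vertex is uncovered, add it as a singleton, at a cost of at most $\Delta$. Otherwise, some member $A$ has $m\ge2$ vertices. If $m=2$ or $\phi(A)\ge\Delta$, replace $A$ by two of its singletons. In the remaining case, $m\ge3$ and $|\partial A|<\Delta\sqrt m$. Replace $A$ by $\{a\}$ and $A\setminus\{a\}$, for any $a\in A$. By (2), the cost increases by at most
$$\Delta+\frac{|\partial A|+\Delta}{\sqrt{m-1}}-\frac{|\partial A|}{\sqrt m}\le\Delta\,\frac{\sqrt m+1}{\sqrt{m-1}}\le\Delta\,\frac{\sqrt3+1}{\sqrt2}\le2\Delta.$$
So, $\Lambda\le2\Delta$.

To obtain (5), keep the $j$ sets with $\phi(A_i)\le\lambda$ and use $\gamma_k\le\gamma_j+(k-j)\lambda$. For the last assertion, apply the above construction $k-j$ times to these sets. ∎

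## 3 Separation of Orthonormal Vectors

In this section, we replace the columns of $U\in St(n,k)$ by nonnegative vectors with disjoint supports. As Remark 2.1 shows, the distance moved cannot be bounded linearly by $f_1(U)$. We will see that the loss of norm can. We begin with an inequality for a single row.

**Lemma 3.1 (row inequality).** *For $\xi\in\mathbb R^k$, let $\sigma:=\|\xi^+\|_1$, $\tau:=\|\xi^-\|_1$ and $\mu:=\max_i\xi_i^+$. Then,*
$$2\|\xi\|^2-\mu(2\mu-\sigma)^+-(\sigma-\tau)^2\le3\tau\|\xi\|.\tag{6}$$

*Proof.* Put $p:=\|\xi^+\|$, $\nu:=\|\xi^-\|\le\tau$ and $D:=2p^2-\mu(2\mu-\sigma)^+$. We first show that $D\le\sigma^2$. If $2\mu\le\sigma$, then $D=2p^2\le2\mu\sigma\le\sigma^2$. Otherwise, $r:=\sigma-\mu$ satisfies $0\le r<\mu$ and $p^2\le\mu^2+r^2$, so that
$$D\le\mu^2+\mu r+2r^2\le(\mu+r)^2=\sigma^2.$$

Thus, $D\le d^2$ with $d:=\min\{\sigma,\sqrt2\,p\}$, and the left side of (6) is at most $d^2+2\nu^2-(\sigma-\tau)^2$.

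If $\tau\le d$, then $(\sigma-\tau)^2\ge(d-\tau)^2$, and this expression is at most
$$2d\tau-\tau^2+2\nu^2\le\tau(2\sqrt2\,p+\nu)\le3\tau\sqrt{p^2+\nu^2}.$$
If $\tau>d$, then it is at most
$$d^2+2\nu^2\le\tau(\sqrt2\,p+2\nu)\le\sqrt6\,\tau\sqrt{p^2+\nu^2}.$$
Since $p^2+\nu^2=\|\xi\|^2$, both cases give (6). ∎

**Lemma 3.2 (separation lemma).** *Let $G$ be undirected and $U\in St(n,k)$. There are vectors $q_1,\dots,q_k$ with disjoint supports such that $0\le q_i\le u_i^+$ and*
$$\sum_{i=1}^kJ(q_i)\le J(U),\qquad\sum_{i=1}^k(1-\|q_i\|)\le3f_1(U).$$

*Proof.* Start with $q_i:=u_i^+$. Process each unordered pair $\{i,j\}$ once, subtracting the entrywise minimum of the current $q_i$ and $q_j$ from both vectors. The new vectors are $(q_i-q_j)^+$ and $(q_i-q_j)^-$. By (4) and sublinearity,
$$J((q_i-q_j)^+)+J((q_i-q_j)^-)=J(q_i-q_j)\le J(q_i)+J(q_j).$$
This proves the first inequality. The two new vectors have disjoint supports, and later steps only decrease entries. So, the final supports are pairwise disjoint.

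Let $\xi_a$ be the $a$th row of $U$, with the associated numbers $\sigma_a,\tau_a,\mu_a$ of Lemma 3.1. The step $\{i,j\}$ removes at most $u_j^+$ from $q_i$. Hence, the final vectors satisfy
$$q_i(a)\ge\Big(u_i^+(a)-\sum_{j\ne i}u_j^+(a)\Big)^+=(2u_i^+(a)-\sigma_a)^+.$$
Using $\|u_i^+\|\le1$ and retaining the largest entry in each row, we get
$$\sum_i\|q_i\|\ge\sum_i\langle q_i,u_i^+\rangle\ge\sum_a\mu_a(2\mu_a-\sigma_a)^+.$$
Orthonormality gives
$$\sum_a\|\xi_a\|^2=k,\qquad\sum_a(\sigma_a-\tau_a)^2=\|u_1+\dots+u_k\|^2=k.$$
Summing (6) over the rows, we conclude that
$$k-\sum_i\|q_i\|\le3\sum_a\tau_a\|\xi_a\|\le3f_1(U).\qquad∎$$

## 4 Exact Penalization on Undirected Graphs

We now prove our main result. The norm lost in the separation lemma is treated as a fractional number of missing clusters, each of which has price $\Lambda$.

**Theorem 4.1 (dimension-free exactness).** *Let $G$ be undirected, $1\le k\le n$ and $0<\beta\le1$. For every $U\in St(n,k)$, we have*
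$$\gamma_k\le J(U)+3^\beta\Lambda f_\beta(U).$$
*In particular,*
$$\rho_\beta(G,k)\le3^\beta\min\{2\Delta,\gamma_k\}\le6\Delta.$$
*Moreover, from $U$ one can construct, in polynomially many operations, a $k$-subpartition of cost at most $J(U)+6\Delta f_\beta(U)$.*

*Proof.* Apply Lemma 3.2 to the submatrix formed by the columns with $3\|u_i^-\|_1\le1$, if there are any, and put $q_i:=0$ for the other columns. Let $\theta_i:=\|q_i\|\in[0,1]$. By (1),
$$\sum_iJ(q_i)\le J(U),\qquad\sum_i(1-\theta_i)\le\sum_i\min\{1,3\|u_i^-\|_1\}\le3^\beta f_\beta(U).$$

If $q_i=0$, let $A_i:=\emptyset$. Otherwise, let $A_i$ be the level set given by Proposition 2.1, so that $\theta_i\phi(A_i)\le J(q_i)$. These sets are disjoint. A minimum is at most any convex combination, so in both cases
$$\min\{\phi(A_i),\lambda\}\le J(q_i)+(1-\theta_i)\lambda\qquad(\lambda\ge0).$$
Now, sum over $i$ and apply Proposition 2.2. The choice $\lambda=\Lambda$ gives the inequality, and $\lambda=2\Delta$ gives the construction. ∎

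**Remark 4.1.** The order of the parameter cannot be improved. Let $G$ be a single edge of weight $\Delta$ and $k=2$, so that $\gamma_2=2\Delta$. The columns $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$ give $J(U)=\sqrt2\,\Delta$ and $f_\beta(U)=2^{-\beta/2}$. Hence,
$$\rho_\beta(G,2)\ge(2-\sqrt2)\,2^{\beta/2}\Delta.$$

**Remark 4.2.** The proof uses only the nonnegativity and sublinearity of $J$, together with (2)–(4). These hold for the Lovász extension [16] of every symmetric submodular function $F$ with $F(\emptyset)=0$, where $\Delta:=\max_aF(\{a\})$. So, Theorem 4.1 remains valid with $F(A)$ in place of $|\partial A|$. This includes hypergraph cuts.

### 4.1 Weak Sharp Minima of the Penalized Problem

Although the penalty alone need not have weak sharp minima, its sum with the total variation does. Denote by $\Omega$ the finite set of matrices $P$ with columns $p_i=1_{A_i}/\sqrt{|A_i|}$, where $(A_1,\dots,A_k)$ is an optimal subpartition. For a convex function $h$ on $\mathbb R^{n\times k}$, let $h'(P;X)$ be its directional derivative.

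**Theorem 4.2 (weak sharpness of the optimal clusterings).** *Let $G$ be undirected and connected, $k\ge2$, $0<\beta\le1$ and $\rho>\rho_\beta(G,k)$. There is $\alpha>0$ such that*
$$J(U)+\rho f_\beta(U)\ge\gamma_k+\alpha\operatorname{dist}(U;\Omega)\qquad\text{for all }U\in St(n,k).\tag{7}$$

*Proof.* It is enough to treat $\beta=1$ and $\rho>3\Lambda$. Indeed, $f_\beta\ge f_1$, and the remaining values of $\rho$ are obtained by taking a convex combination of (7) with the inequality $J+\rho_\beta(G,k)f_\beta\ge\gamma_k$. Put $\Phi:=J+\rho f_1$, which is convex and Lipschitz on $\mathbb R^{n\times k}$.

First, we identify the minimizers. By Theorem 4.1, a minimizer $U$ of $\Phi$ on $St(n,k)$ lies in $St_+(n,k)$. With the level sets $A_i$ of Proposition 2.1, we have
$$\gamma_k=J(U)\ge\sum_i\phi(A_i)L(u_i)\ge\sum_i\phi(A_i)\ge\gamma_k.$$
Every $\phi(A_i)$ is positive, because $G$ is connected and $k\ge2$. Thus, $L(u_i)=1$ for all $i$, and $U\in\Omega$. So, $\Omega$ is the set of minimizers.

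Next, let $P\in\Omega$, and let $X=(x_1,\dots,x_k)$ be a nonzero tangent vector at $P$. We claim that $\Phi'(P;X)>0$. Since $P$ also minimizes $J+3\Lambda f_1$ on $St(n,k)$, differentiation along a curve with velocity $X$ gives
$$\Phi'(P;X)\ge(\rho-3\Lambda)f_1'(P;X)=(\rho-3\Lambda)\sum_i\sum_{a\notin A_i}x_i^-(a).$$
We may therefore assume that each $x_i$ is nonnegative outside $A_i$. For $i\ne j$, both terms in the tangency equation
$$\langle x_i,p_j\rangle+\langle x_j,p_i\rangle=0$$
are then nonnegative, so $x_i$ vanishes on $A_j$. For $i=j$, the equation says that $x_i$ has sum zero on $A_i$.

Fix $i$. For small $t>0$, the vector $p_i+tx_i$ is nonnegative and vanishes on the other sets $A_j$. Each of its nonempty level sets can replace $A_i$ in the subpartition. Optimality and Proposition 2.1 imply
$$J(p_i+tx_i)\ge\phi(A_i)L(p_i+tx_i).$$
Let $m:=|A_i|$. Let $y_1\ge\dots\ge y_m$ and $z_{m+1}\ge\dots\ge z_n\ge0$ be the entries of $x_i$ inside and outside $A_i$, respectively. For small $t$, summation by parts gives
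$$L(p_i+tx_i)=1+t\sum_{l<m}(\omega_l-\omega_{l+1})(y_1+\dots+y_l)+t\sum_{l>m}\omega_lz_l.$$
The numbers $\omega_l$ are positive and strictly decreasing. Since $y$ is nonincreasing and has sum zero, the displayed partial sums are positive unless $y=0$. Hence, $J'(p_i;x_i)>0$ whenever $x_i\ne0$. This proves the claim.

Finally, suppose that (7) fails for every $\alpha>0$. Then, there are $U_l\in St(n,k)\setminus\Omega$ with
$$\frac{\Phi(U_l)-\gamma_k}{\operatorname{dist}(U_l;\Omega)}\to0.$$
By compactness, we may assume that $U_l\to P\in\Omega$ and that $(U_l-P)/\|U_l-P\|$ converges to a unit tangent vector $X$. As $\Omega$ is finite, eventually $\operatorname{dist}(U_l;\Omega)=\|U_l-P\|$. Convexity gives $\Phi'(P;U_l-P)\le\Phi(U_l)-\gamma_k$. Dividing by $\|U_l-P\|$ and passing to the limit, we get $\Phi'(P;X)\le0$, a contradiction. ∎

**Remark 4.3.** For $\beta=1$, the penalized objective is the restriction of a convex function and has weak sharp minima. This is the setting in which Li et al. [17] established local linear convergence of Riemannian subgradient methods.

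## 5 Exact Penalization on Directed Graphs

For directed graphs, (4) is lost, and removing an overlap may increase the variation. The admissible exponents remain the same, but the parameter must grow with $n$.

**Theorem 5.1 (threshold for directed graphs).** *Let $0<\beta\le1$.*

(i) *For every graph $G$ and $1\le k\le n$, we have $\rho_\beta(G,k)\le11\Delta n^{\beta/2}$.*

(ii) *For every integer $t$ larger than an absolute constant, there is a directed graph with $n=800t^2+t$ and $\Delta=6$ such that $\rho_\beta(G,2)\ge n^{\beta/2}/80$.*

*Proof.* (i) First, let $\beta=1$. Fix $U\in St(n,k)$, write $f:=f_1(U)$, and keep the row notation of Lemma 3.2. Define
$$q_i(a):=u_i^+(a)\,\frac{(\sigma_a-\tau_a)^+}{\sigma_a},\qquad\theta_i:=\|q_i\|\le1,$$
where $q_i(a):=0$ if $\sigma_a=0$. We have $\sum_i\|u_i^+-q_i\|_1\le f$ and $\sum_i\|u_i-q_i\|_1\le2f$. Therefore,
$$\sum_iJ(q_i)\le J(U)+\Delta f,\qquad\sum_i(1-\theta_i)\le2f.\tag{8}$$
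Also, $\sum_iq_i=(\sum_iu_i)^+$ has squared norm at most $k$. So,
$$\sum_{i<j}\langle q_i,q_j\rangle\le\frac12\sum_i(1-\theta_i^2)\le2f.\tag{9}$$

Choose independent random sets $B_i$ as follows. With probability $1-\theta_i$, let $B_i:=\emptyset$. Otherwise, let $B_i:=\{q_i>s\}$, where $s>0$ has density $|\{q_i>s\}|^{1/2}/L(q_i)$. Put $b_i:=1_{B_i}/\sqrt{|B_i|}$, with $b_i:=0$ if $B_i$ is empty. Since $\theta_i\le L(q_i)$, integration over $s$ and (3) give
$$\mathbb E\,b_i\le q_i\ \text{ entrywise},\qquad\mathbb E\,J(b_i)\le J(q_i).\tag{10}$$

Order the sets $B_i$ by increasing size, breaking ties by index. Obtain $A_i$ from $B_i$ by removing all preceding sets. The sets $A_i$ are disjoint.

Suppose that $m_i:=|B_i|>0$, and let $r_i:=|B_i\setminus A_i|$. Bounding the minimum by the convex combination with weight $\sqrt{1-r_i/m_i}$, and then using (2), we get
$$\min\{\phi(A_i),2\Delta\}\le\frac{|\partial A_i|}{\sqrt{m_i}}+\frac{2\Delta r_i}{m_i}\le J(b_i)+\frac{3\Delta r_i}{\sqrt{m_i}}.$$
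This also holds when $A_i$ is empty. Summing over the nonempty sets $B_i$, we have
$$\sum_i\frac{r_i}{\sqrt{m_i}}\le\sum_{i<j}\frac{|B_i\cap B_j|}{\max\{\sqrt{m_i},\sqrt{m_j}\}}\le\sqrt n\sum_{i<j}\langle b_i,b_j\rangle.$$

Take expectations in (5), with $\lambda=2\Delta$. Independence and (8)–(10) yield
$$\gamma_k\le\sum_iJ(q_i)+2\Delta\sum_i(1-\theta_i)+3\Delta\sqrt n\sum_{i<j}\langle q_i,q_j\rangle\le J(U)+11\Delta\sqrt n\,f.$$

For general $\beta$, apply this inequality to the columns with $\sqrt n\|u_i^-\|_1\le1$. By Proposition 2.2, each omitted column costs at most $2\Delta$. Thus,
$$\gamma_k\le J(U)+11\Delta\sum_i\min\{1,\sqrt n\|u_i^-\|_1\},$$
and (1) proves (i).

(ii) Let $m:=400t^2$, and let $V$ be the disjoint union of $C_1,C_2,W$, with $|C_1|=|C_2|=m$ and $|W|=t$. Put $w_{ab}:=1/m$ for distinct vertices in the same $C_i$. For $a\in C_1\cup C_2$ and $b\in W$, put $w_{ab}:=3/m$ and $w_{ba}:=1/m$. All other weights are zero. Then, $\Delta=6$, and $J(\pm e_a)\le2$ for $a\in C_1$.

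If $A$ has $a_i$ vertices in $C_i$ and $s$ vertices in $W$, then
$$|\partial A|=\frac1m\sum_{i=1}^2\big[a_i(m-a_i)+3a_i(t-s)+s(m-a_i)\big].\tag{11}$$
The pair $(C_1\cup W,C_2)$ shows that $\gamma_2\le4t/\sqrt m=1/5$. We show that $\gamma_2\to1/5$ as $t\to\infty$.

Let $(A,A')$ be optimal. A nonempty set containing at most half of each $C_i$ has boundary at least half its size, by (11), and hence has $\phi\ge1/2$. So, we may assume that $A$ contains more than half of $C_1$ and $A'$ more than half of $C_2$. Then,
$$\tfrac12(m-a_1)+\tfrac12a_2\le|\partial A|\le\sqrt n/5.$$
It follows that $a_1=(1-o(1))m$, $a_2=o(m)$ and $|A|=(1+o(1))m$. By (11),
$$\phi(A)\ge(1-o(1))\,\frac{3t-2s}{\sqrt m}.$$
The same holds for $A'$, with $s':=|A'\cap W|$. Since $s+s'\le t$, we get $\gamma_2\ge1/5-o(1)$.

Now, we let both clusters use $W$. The unit vectors $y_i:=1_{C_i\cup W}/\sqrt{m+t}$ satisfy $J(y_i)\le1/20$ and $\langle y_1,y_2\rangle\le1/(400t)$. Fix $a\in C_1$, and put
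$$v_1:=y_1+\frac{e_a}{50},\qquad v_2:=y_2-\eta e_a,\qquad\eta:=\frac{\langle y_1,y_2\rangle}{v_1(a)}\le\frac1{8t}.$$
These vectors are orthogonal and have norm at least $1$. Normalizing them gives $U\in St(n,2)$ with
$$J(U)\le\frac1{10}+\frac2{50}+2\eta=0.14+o(1),\qquad f_\beta(U)\le(8t)^{-\beta}.$$
For large $t$, we have $\gamma_2-J(U)\ge1/20$. Since $8t\ge\sqrt n/4$, we obtain
$$\rho_\beta(G,2)\ge\frac{(8t)^\beta}{20}\ge\frac{n^{\beta/2}}{80}.\qquad∎$$

**Remark 5.1.** Directed and undirected graphs satisfy the same Lipschitz estimate (2). So, for no $\beta\in(0,1]$ can Theorem 4.1 be deduced from that estimate and an error bound for $St_+(n,k)$ alone.

## 6 Application

For $\beta>1$, the penalty $f_\beta$ is continuously differentiable and violates even the necessary condition of [4]. Using Theorem 4.2, we determine when such a penalty is nevertheless exact. Either no exponent larger than $1$ works, or the quadratic penalty works.

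**Theorem 6.1 (exactness of smooth penalties).** *Let $G$ be undirected and connected, and $k\ge2$. The following are equivalent.*

(i) *$\rho_\beta(G,k)<\infty$ for some $\beta>1$.*

(ii) *$J'(P;X)\ge0$ for every $P\in\Omega$ and every tangent vector $X$ at $P$.*

(iii) *$\rho_\beta(G,k)<\infty$ for every $0<\beta\le2$.*

*Proof.* Clearly, (iii) implies (i). Along a smooth curve $U(t)$ in $St(n,k)$ starting at $P\in\Omega$, we have $f_\beta(U(t))=O(t^\beta)$. For $\beta>1$, this is $o(t)$, so (i) implies (ii).

Assume (ii). It is enough to treat $\beta=2$ and matrices $U$ with $J(U)<\gamma_k$. Let $P\in\Omega$ be nearest to $U$, and put $H:=U-P$. Theorem 4.2, with $\beta=1$, gives $\|H\|\le Cf_1(U)$, where $C$ does not depend on $U$.

Since $P^TH+H^TP+H^TH=0$, the matrix $X:=H+\frac12PH^TH$ is tangent at $P$, and $\|X-H\|\le\frac12\|H\|^2$. By convexity and (ii), $J(P+X)\ge\gamma_k$. If $K$ is a Lipschitz constant of $J$, then
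$$J(U)\ge\gamma_k-\frac K2\|H\|^2\ge\gamma_k-\frac{KC^2nk}{2}f_2(U),$$
where we used $f_1^2\le nkf_2$. This proves (iii). ∎

**Example 6.1.** Let $G$ be undirected and connected, let $k=2$, and suppose that an optimal pair $(A_1,A_2)$ covers $V$. We show that the inequality in (ii) holds at the corresponding matrix $P$ if and only if $|A_1|=|A_2|$.

Suppose that $|A_1|<|A_2|$. The matrix $X:=(-p_2,p_1)$ is tangent at $P$. For small $t>0$,
$$J(p_1-tp_2)=\phi(A_1)+t\phi(A_2),\qquad J(p_2+tp_1)=\phi(A_2)-t\phi(A_1).$$
Hence, $J'(P;X)=\phi(A_2)-\phi(A_1)<0$.

Now, suppose that $|A_1|=|A_2|$. Put $\phi_0:=\phi(A_1)=\phi(A_2)$ and $g:=\phi_0(p_1-p_2)$. If $0<|S|\le n/2$, optimality gives $2\phi_0\le\phi(S)+\phi(V\setminus S)\le2\phi(S)$. So,
$$|\langle g,1_S\rangle|\le\frac{\phi_0|S|}{\sqrt{n/2}}\le\phi_0\sqrt{|S|}\le|\partial S|.$$
Since $\langle g,1_V\rangle=0$, the inequality $|\langle g,1_S\rangle|\le|\partial S|$ extends to all $S$ by complementation. Adding a constant to $u$ and using (3), we get $|\langle g,u\rangle|\le J(u)$ for all $u$. As $\langle g,p_1\rangle=J(p_1)$ and $\langle-g,p_2\rangle=J(p_2)$, every tangent vector $X$ satisfies
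$$J'(P;X)\ge\phi_0\langle p_1-p_2,x_1-x_2\rangle=0.$$

For instance, let $G$ be the cycle on $n\ge3$ vertices. Every nonempty proper subset has at least two boundary edges, with equality for arcs. Thus, the optimal pairs are the complementary arcs of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For even $n$, the quadratic penalty $\|U^-\|^2$ is exact with a finite parameter. For odd $n$, no exponent $\beta>1$ gives an exact penalty. In particular, the range of exponents in Theorems 4.1 and 5.1 cannot be enlarged. ∎

## 7 Concluding Remarks

We determined, up to absolute constants, the worst-case exactness threshold of $\|U^-\|_\beta^\beta$ in the Stiefel manifold model of $\gamma_k(G)$. For undirected graphs, all exponents up to $1$ are admissible, with a parameter independent of the size of the graph and the number of clusters. For directed graphs, a factor of order $n^{\beta/2}$ is necessary and sufficient. For connected undirected graphs and $k\ge2$, the penalized problem has weak sharp minima even when the penalty does not, and this led to a criterion for the exactness of smooth penalties.

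Our results concern global minimizers and do not exclude infeasible local minimizers. We also did not determine the best absolute constant in Theorem 4.1. For $\beta=1$, the supremum of $\rho_1(G,k)/\Delta$ over undirected graphs lies between $2(\sqrt2-1)$ and $6$.
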